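# Minimizing over All Previous Directions Does Not Improve the Exponent of the Peng–Roos–Terlaky Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large-update method of Peng, Roos and Terlaky recenters in $O(n^{2/3})$ steepest descent steps on a convex proximity measure. We study its natural acceleration of conjugate gradient type, in which each iteration minimizes the proximity over the span of all search directions computed so far. We construct linear optimization (LO) problems on which this method, started on the central path, needs $n^{2/3}/(\log n)^{O(1)}$ iterations after one reduction of the barrier parameter by a fixed factor. More generally, for every fixed parameter $\rho\ge0$ of the direction and the matching proximity, the worst-case exponent is exactly $\frac{2+\rho}{2+2\rho}$. For the classical Newton direction and the logarithmic barrier this means $n^{1-o(1)}$ iterations. The lower bounds also hold for inexact minimization, by any deterministic rule that sees the problem only through the directions and reduces the absolute slope along every stored direction by a fixed factor.

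**Keywords:** Linear Optimization, Interior Point Method, Large-Update Method, Subspace Minimization, Lower Bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Interior point methods (IPMs) have been central to linear optimization (LO) since Karmarkar's paper [8]. Their cost is governed by the number of linear systems they solve, so it is natural to extract as much as possible from each solution. This paper determines what is gained, in the worst case, by storing all search directions of a large-update method and re-optimizing all their step sizes at every iteration.

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank, and both problems are strictly feasible. The *central path* consists of the feasible pairs with $xs=\mu e$, $\mu>0$. A *large-update* method replaces $\mu$ by $(1-\theta)\mu$, with $\theta\in(0,1)$ independent of $n$, and then performs inner iterations until it is close to the path again. With the classical Newton direction, $O(n)$ inner iterations suffice. Small-update methods achieve the same reduction of $\mu$ in $O(\sqrt n)$ steps [15].

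Peng, Roos and Terlaky [13] narrowed this gap by changing the direction. With $v=\sqrt{xs/\mu}$, their direction is the case $\lambda=1$ of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\lambda\mu v^{-\rho}-xs. \tag{1}$$

For $\rho\in[0,2]$ they proved a bound of $O(n^{4/(4+\rho)})$ inner iterations. Their best bound, $O(n^{2/3})$, occurs at $\rho=2$.

The direction with parameter $\rho$ and $\lambda=1$ is a scaled steepest descent direction for the proximity

$$\Phi(x,s)=\sum_{i}\phi\Big(\frac{x_is_i}{\mu}\Big),\qquad \phi(w)=\int_1^w(1-r^{-\nu})\,dr,\qquad \nu=1+\frac\rho2. \tag{2}$$

For $\rho=2$ this is the measure $\delta^2=\|v-v^{-1}\|^2$ of [13], and for $\rho=0$ it is the logarithmic barrier proximity. The theory of self-regular and kernel functions [2, 14] gives $O(n^{(2+\rho)/(2+2\rho)})$ inner iterations for every fixed $\rho$.

Our question comes from two observations in [13]: the direction with $\rho=2$ is the steepest descent direction for $\delta^2$, and $\delta^2$ is convex along feasible directions. In the scaled variables the curvatures of $\delta^2$ have order $v_i^{-4}$. In the critical case of the analysis they range from $1$ to $n^{2/3}$. The iteration bound therefore resembles the condition number in the rate of steepest descent. One may hope that conjugate gradients replace it by its square root $n^{1/3}$, or at least bring it down to $\sqrt n$.

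The idealized form of this acceleration is

$$(x^{k+1},s^{k+1})=\arg\min\Big\{\Phi(x,s):\ (x,s)>0,\ (x,s)\in(x^0,s^0)+\operatorname*{span}_{l\le k}\,(\Delta x^l,\Delta s^l)\Big\}. \tag{3}$$

We count only the directions and regard the minimization as free. Methods with such a memory go back to Cragg and Levy [3]. With Euclidean gradients, (3) is the conjugate gradient method on quadratics, and it is worst-case optimal among first-order methods for smooth convex minimization; see Drori and Taylor [6]. Searches over low-dimensional subspaces have also been used in IPMs [5, 7].

We show that (3) leaves the exponent unchanged. For fixed $\rho\ge0$ and $\theta$, it can need

$$n^{\frac{2+\rho}{2+2\rho}-o(1)}$$

iterations merely to halve $\Phi$ after the first update. For $\rho>0$ the loss against the upper bound is only a power of $\log n$. The result remains true with separate primal and dual coefficients. It also holds for the deterministic inexact versions of (3) defined in Section 3.1, which may vary the direction from step to step.

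Several lower bounds for IPMs are known. Todd and Ye [16] showed that a class of long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Redundant Klee–Minty cubes [4] give nearly $\sqrt n$ iterations for methods that stay close to the central path; see in particular Mut and Terlaky [11]. The exponential bound of [1] requires a very large reduction of $\mu$. For a constant reduction these bounds do not exceed $\sqrt n$. Ours exceeds it by a power of $n$, although the method may revise every earlier step.

Outside IPMs, the closest result is that of Knyazev and Lashuk [9]. They showed that a preconditioner which changes adversarially at every step can slow conjugate gradients down to steepest descent. Kuruzov, Dorofeev and Gasnikov [10] proved that certain limited-memory subspace methods fail to accelerate on smooth strongly convex functions. In an IPM the preconditioner cannot be chosen freely, since it is determined by the iterate, and a single matrix $A$ must generate all directions.

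As in [9] and in the resisting oracle arguments of Nemirovski and Yudin [12], we build the instance while the method runs. We also use a large group of almost identical coordinates, in the spirit of the repeated constraints of [4], and the familiar symmetry of self-dual problems [15]. The main additional ingredient is a hierarchy of blocking coordinates that re-optimization cannot remove.

Section 2 contains technical results. Section 3 describes the methods and proves the lower bound. Section 4 gives extensions, and Section 5 has concluding remarks.

**Notation.** Products and powers of vectors are coordinatewise, and $e$ is the all-one vector of the appropriate length. The numbers $\rho\ge0$, $\theta\in(0,1)$ and $\kappa\in[0,1)$ are fixed, and $n$ is large. We put

$$Z=\log n\quad\text{if }\rho>0,\qquad\qquad Z=\exp\sqrt{\log n}\quad\text{if }\rho=0 .$$

We write $f_1\lesssim f_2$ if $f_1\le Z^Cf_2$ for all large $n$, where $C$ depends only on $\rho,\theta,\kappa$. All estimates are uniform in the iteration and coordinate indices.

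## 2 Technical Results

The first two results are known, and we include their short proofs. The first extends [13, Lemma 3.6].

**Lemma 2.1** *The function $\Phi$ is strictly convex on the set of strictly feasible pairs.*

**Proof:** A feasible direction satisfies $\Delta x^T\Delta s=0$, so $x^Ts$ is affine along it. Hence the second derivative of $\Phi$ along the direction is

$$\sum_i v_i^{2-2\nu}\left[(\nu-1)\Big(\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}\Big)^2+\Big(\frac{\Delta x_i}{x_i}\Big)^2+\Big(\frac{\Delta s_i}{s_i}\Big)^2\right]. \tag{4}$$

This is positive unless the direction is zero. □

The level sets of $\Phi$ are compact. Indeed, $\phi$ tends to infinity at $0$ and at $\infty$, and $x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0$ for feasible pairs. Thus (3) is well defined.

**Proposition 2.2** ([13, 14, 15]) *With the direction (1) and $\lambda=1$, method (3) reaches $\Phi<1$ from an initial value $\Phi_0\ge 1$ in $O\big(\Phi_0^{(2+\rho)/(2+2\rho)}\big)$ iterations.*

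**Proof:** Put $q=1+\rho$ and $\sigma=\|v-v^{-q}\|$, and suppose $\Phi\ge1$. The function $\psi(r)=\phi(r^2)/2$ has $\psi'(r)=r-r^{-q}$ and $\psi''\ge1$. Hence $\Phi\le\sigma^2$. Also $v_{\min}^{-q}\le1+\sigma\le2\sigma$.

The slope of $\Phi$ along (1) is $-\sigma^2$. By orthogonality, $\|v\Delta x/x\|^2+\|v\Delta s/s\|^2=\sigma^2$. For step sizes up to $v_{\min}/(2\sigma)$, expression (4) is therefore $O(v_{\min}^{-q-1}\sigma^2)$. A step equal to a small constant times $\sigma^{-1-1/q}$ decreases $\Phi$ by $\Omega(\sigma^{1-1/q})=\Omega(\Phi^{(q-1)/(2q)})$.

Method (3) does at least as well. By concavity, $\Phi^{(q+1)/(2q)}$ drops by at least a positive constant in each iteration. □

Next we construct a sequence $\ell_0,\dots,\ell_{N-1}$, which will give the relative sizes of the steps. Given *levels* $L_0<\dots<L_J$ with all $\ell_k\le L_J$, define

$$\Lambda_k=\min\{L_j:L_j\ge\ell_k\},\qquad \Lambda_{k,i}=\max\{\Lambda_k,\dots,\Lambda_i\}\quad(k\le i<N),$$

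$$R_k=\{i:\ k<i<N,\ \Lambda_{k+1,i}<\Lambda_k\},\qquad T_{i,k}=\sum_{i<l<k}\ell_l .$$

The following facts are immediate from the definitions:

$$\begin{aligned}
&\Lambda_{k+1,i}=\Lambda_{k,i} &&\text{if } i>k,\ i\notin R_k;\\
&2\Lambda_{k+1,i}\le\Lambda_{k,i}=\Lambda_k\ \text{ and }\ \Lambda_{l,i}=\Lambda_{l,k}\ \ (l\le k) &&\text{if } i\in R_k,
\end{aligned} \tag{5}$$

provided that the levels are powers of two. In particular each $i$ belongs to at most $J$ of the sets $R_k$. We put $\ell_N=1$ and fix a power of two $K\ge48/(1-\kappa)$.

**Proposition 2.3** *For every power of two $L\le n$ there are powers of two $1\le L_0<\dots<L_J=L$ and integers $\ell_0,\dots,\ell_{N-1}\in[1,L]$, with $\ell_0=L$, such that:*

(a) *$J=O(\log Z)$ and $L^\nu\lesssim N\le\sum_{k<N}\ell_k\lesssim L^\nu$.*

(b) *$\ell_k\le\Lambda_k\lesssim\ell_k^2$ and $\ell_{k+1}\le2\ell_k$.*

(c) *If $R_k\ne\emptyset$, then $\ell_k=\Lambda_k$, $\ell_{k+1}=1$ and $\sum_{i\in R_k}\ell_i\le\ell_k/K$.*

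(d) *$\sum_{i=k}^{N-1}\ell_i\Lambda_{k,i}^{-\nu}\lesssim1$ for each $k$, and $\sum_{k=0}^{i}\ell_k\Lambda_{k,i}^{-\nu}\lesssim1$ for each $i$.*

(e) *$\sum_{i=0}^{k-1}(1+T_{i,k})^{-1}\lesssim1$ for each $k\le N$, and $\sum_{k=i+1}^{N-1}\ell_k(1+T_{i,k})^{-1}\lesssim\ell_{i+1}$ for each $i$.*

**Proof:** Let $Q$ be the least power of two with $Q\ge Z$. For large $n$ we have $Q\ge4K$. Put $\bar\nu=\min\{2,\nu\}$.

We define the levels downwards from $L$. As long as $L_j>Q^2$, let $L_{j-1}$ be the largest power of two not exceeding $L_j^{1/\bar\nu}/Q$. The last number obtained is called $L_0$. Then $J=O(\log\log n)$ if $\nu>1$, and $J\le\sqrt{\log n}$ if $\nu=1$. Moreover $L_j\le(2QL_{j-1})^{\bar\nu}$ for $1\le j\le J$. If $L_{J+1}$ denotes the least power of two that is at least $QL^\nu$, then

$$4KL_j\le L_{j+1}\lesssim L_j^\nu,\qquad 0\le j\le J. \tag{6}$$

Let $W_0=(1,2,4,\dots,L_0)$. For $1\le j\le J$, let $W_j$ consist of $M_j=L_{j+1}/(4KL_j)$ consecutive copies of

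$$(W_{j-1},\,2L_{j-1},\,4L_{j-1},\dots,L_j).$$

Our sequence is $(L,W_J)$. The sum of $W_j$ is at most $L_{j+1}/K$. This is clear for $j=0$, and by induction the sum of $W_j$ is at most $3M_jL_j$. Also

$$N\ge M_1\cdots M_J=\frac{L_{J+1}}{(4K)^JL_1}.$$

Since $(4K)^JL_1\lesssim1$, we obtain (a).

Each term is either followed by its double, or equals a level and is followed by $1$. If $\Lambda_k=L_0$, then $\Lambda_k\le Q^2$. If $\Lambda_k=L_j$ with $j\ge1$, then $\ell_k>L_{j-1}$, so $\Lambda_k\le(2Q\ell_k)^2$. This proves (b).

For $j<J$, each copy of $W_j$ is followed by $2L_j$, and all terms outside these copies exceed $L_j$. Hence a run of consecutive terms that are at most $L_j$ lies in one copy of $W_j$, and its sum is at most $L_{j+1}/K$.

If $R_k\neq\emptyset$, then $\ell_{k+1}<\ell_k$. Thus $\ell_{k+1}=1$ and $\ell_k=L_j$ for some $j\geq1$. The set $R_k$ is a run of terms that are at most $L_{j-1}$, which gives (c).

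In either sum in (d), the terms with $\Lambda_{k,i}=L_j$ belong to one run of terms that are at most $L_j$. They contribute at most $2L_{j+1}L_j^{-\nu}$, also for $j=J$. Now (d) follows from (6) and (a).

The first sum in (e) is bounded by a harmonic sum. The first term of the second sum is $\ell_{i+1}$. Each further term $r=\ell_k/(1+T_{i,k})$ is at most $2$ by (b), so

$$r\le2\log(1+r)=2\log\frac{1+T_{i,k+1}}{1+T_{i,k}}.$$

These terms add up to $O(\log n)$. □

## 3 Subspace Methods for LO and Their Complexity

This section has five parts. We first describe the methods, and then introduce the estimates that will be maintained by induction. The third part constructs the next direction and the fourth locates the next iterate. The last part assembles the LO problem.

### 3.1 The algorithm

We consider the inner iterations after the first update, starting from the point $x^0=s^0=e$ on the central path. Thus $\mu=1-\theta$, and the initial proximity is $\Phi_0=n\phi(1/\mu)=\Theta(n)$. Let $\Phi'_l(x,s)$ denote the derivative of $\Phi$ at $(x,s)$ along $(\Delta x^l,\Delta s^l)$.

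---

**Subspace Recentering Algorithm for LO**

**Input:** a threshold $\tau$ with $1\le\tau\le\Phi_0/2$; $x^0=s^0=e$; $\mu=1-\theta$.

For $k=0,1,\dots$, while $\Phi(x^k,s^k)\ge\tau$:

1. Choose $\rho_k\in[0,\rho]$ and $\lambda_k\in[0,1]$.
2. Solve (1) at $(x^k,s^k)$ with parameters $(\rho_k,\lambda_k)$, obtaining $(\Delta x^k,\Delta s^k)$.
3. Choose a positive pair $(x^{k+1},s^{k+1})\in(x^0,s^0)+\operatorname{span}_{l\le k}(\Delta x^l,\Delta s^l)$ such that

$$|\Phi'_l(x^{k+1},s^{k+1})|\le\kappa\,|\Phi'_l(x^l,s^l)|,\qquad l=0,\dots,k. \tag{7}$$

---

Condition (7) is the strong Wolfe curvature condition, imposed along every stored direction. The coefficients in step 3 may have any sign and size.

**Definition 3.1** *A $\kappa$-minimizing method is a version of this algorithm in which the choices in steps 1 and 3 are deterministic functions of the pairs $(x^l,s^l)$ and $(\Delta x^l,\Delta s^l)$ obtained so far.*

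Method (3) satisfies (7) with $\kappa=0$. For $\rho=2$ the definition allows every direction of [13], used with the proximity of that paper. The choice $\lambda_k=0$ gives the affine scaling direction.

### 3.2 Regular points and admissible vectors

Let $n=2m$. Our primal iterates will have the form $z=(x,s)$ with $x,s\in\mathbb R^m$, and the dual slack will be $\Pi z=(s,x)$. In Sections 3.2–3.4 the letters $x,s$ denote these halves, with coordinates numbered $0,\dots,m-1$. For $h=(h_x,h_s)$ and $u=(u_x,u_s)$ put

$$\langle h,u\rangle=h^T\Pi u=h_x^Tu_s+h_s^Tu_x .$$

Define

$$g(w)=\frac{(\mu/w)^\nu-1}{1-\mu^\nu},\qquad u(z)=\big(g(xs)\,x,\ g(xs)\,s\big).$$

The derivative of $z\mapsto\Phi(z,\Pi z)$ along $h$ equals

$$-\frac{2(1-\mu^\nu)}{\mu}\,\langle h,u(z)\rangle . \tag{8}$$

A choice in step 1 gives the function

$$\hat g(w)=\frac{\lambda_k(\mu/w)^{\nu_k}-1}{1-\lambda_k\mu^{\nu_k}},\qquad \nu_k=1+\frac{\rho_k}2. \tag{9}$$

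Its denominator is at least $\theta$. Uniformly in the choice, $|\hat g|=O(1+|g|)$, and both $g(w)$ and $\hat g(w)$ equal $-1+O(|w-1|)$ near $w=1$.

**Parameters.** Let $C_0$ be a large constant. Let $L$ be the largest power of two for which

$$\eta:=\big(L^{2\nu-1}/m\big)^{1/(4\nu-1)}\le Z^{-C_0}.$$

Then $\eta\ge Z^{-C_0}/2$. Apply Proposition 2.3 to $L$, and put

$$t=\eta^{2\nu-1}L^{-\nu},\qquad t_k=t\ell_k,\qquad \beta_{k,i}=\Lambda_{k,i}/L,\qquad \zeta=\eta^{3/4}.$$

Direct substitution gives

$$tL^\nu\le\eta,\qquad \frac1{tL}=\eta mt,\qquad mtL=(L/\eta^2)^\nu. \tag{10}$$

Only finitely many estimates with $\lesssim$ occur below, and their hidden exponents do not depend on $C_0$. We choose $C_0$ so large that each hidden factor, multiplied by any of the positive powers of $\eta$ that occur, is $o(1)$. The letters (a)–(e) refer to Proposition 2.3.

The coordinates $i<N$ are called *special*. The others form the *bulk* $B$. By (10) and (a),

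$$mt_k\ge1,\qquad t_k\le\eta,\qquad \sum_{k<N} t_k\lesssim\eta.$$

Hence $N=o(m)$, and we can choose disjoint sets $D_0,\dots,D_{N-1}\subset B$ with $|D_k|=\lceil mt_k\rceil$. Put $D_N=\emptyset$ and

$$P_i=[(1-\kappa)mt_i,\ 4mt_i].$$

**Outline.** The bulk contributes about $2m$ to $\langle h^l,u(z)\rangle$ for every direction $h^l$. Special coordinate $l$ cancels this slope when the coefficient of $h^l$ is roughly $t_l$, and then remains close to the boundary. To block so short a step it must already have a small ratio $s_l/x_l$. Small ratios cannot be prepared long in advance, because the directions push small products upwards. We therefore lower them in stages: step $k$ lowers the coordinates $i\in R_k$ from the ratio $\beta_{k,i}$ to $\beta_{k+1,i}$. The set $D_k$ serves to make $h_x^k$ and $h_s^k$ orthogonal.

For $0\le k\le N$, a point $z>0$ is called *$k$-regular* if:

- **(R1)** For $i\in B$: $|x_i-1|\le\eta^{1/3}$ and $|s_i-1|\le\eta^{1/3}$.
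- **(R2)** For $i<k$: $s_i\ge\dfrac{(1-\kappa)\ell_i}{4L}(1+T_{i,k})$ and $g(x_is_i)s_i\in P_i$.
- **(R3)** For $k\le i<N$: $\frac12\le x_i\le2\cdot5^J$ and $\frac12\beta_{k,i}\le s_i/x_i\le2\beta_{k,i}$.

A vector $u$ is called *$k$-admissible* if:

- **(A1)** For $i\in B\setminus D_k$, both $u_{x,i}$ and $u_{s,i}$ are within $\eta^{1/4}$ of $-1$. For $i\in D_k$, their absolute values are at most $3t_k^{-1/2}$.
- **(A2)** For $i<k$: $u_{s,i}\in P_i$ and $|u_{x,i}|\le\dfrac{\zeta}{t_i(1+T_{i,k})}$.
- **(A3)** For $k\le i<N$:

$$|u_{s,i}|\le\begin{cases}\zeta mt_k,& i=k,\\ \zeta mt,& i>k,\end{cases}\qquad\quad |u_{x,i}|\le\begin{cases}3/t_k,& i\in\{k\}\cup R_k,\\ \zeta t^{-1}\Lambda_{k,i}^{-\nu},&\text{otherwise.}\end{cases}$$

These definitions contain no hidden constants, so no loss accumulates in the induction. By (c), (d) and (e), conditions (A2) and (A3) imply

$$|u_{s,i}|\le4mt_i\ \ (i<N),\qquad \sum_{i<k}t_i|u_{x,i}|\lesssim\zeta,\qquad \sum_{k\le i<N}|u_{x,i}|\lesssim\frac1t. \tag{11}$$

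The last estimate uses $|R_k|\le\ell_k$.

**Lemma 3.2** *Let $z$ be $k$-regular and put $g_i=g(x_is_i)$. Then $u(z)$ is $k$-admissible, and*

$$x_i\lesssim\frac{\eta^2}{\ell_i},\qquad x_i\Big(1+|g_i|+\frac{mt_i}{s_i}\Big)\lesssim\frac{\eta}{t_i(1+T_{i,k})}\qquad(i<k), \tag{12}$$

$$x_i(1+|g_i|)\lesssim\eta\,t^{-1}\Lambda_{k,i}^{-\nu}\le\frac{\eta}{t_k}\qquad(k\le i<N). \tag{13}$$

**Proof:** Let $i<k$. By (R2), $g_i$ is positive and has order $mt_i/s_i$. Since $(\mu/(x_is_i))^\nu\ge\theta g_i$, we obtain from (R2) and (10)

$$x_i\lesssim s_i^{1/\nu-1}(mt_i)^{-1/\nu}\lesssim\frac{L}{\ell_i}(mtL)^{-1/\nu}=\frac{\eta^2}{\ell_i}.$$

Furthermore,

$$\frac{mt_i}{s_i}\lesssim\frac{mtL}{1+T_{i,k}}=\frac{1}{\eta t(1+T_{i,k})},$$

and $\eta t(1+T_{i,k})\lesssim1$ by (a) and (10). This proves (12).

For $k\le i<N$ we have $x_is_i\ge\beta_{k,i}/8$ and $x_i\lesssim1$. Thus $x_i(1+|g_i|)\lesssim\beta_{k,i}^{-\nu}$, and (13) follows from (10) and $\Lambda_{k,i}\ge\ell_k$. Multiplying by $s_i/x_i\le2\Lambda_{k,i}/L$ gives $|g_i|s_i\lesssim\eta/(tL)=\eta^2mt$.

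These estimates imply (A2) and (A3). Condition (A1) follows from (R1). □

The next lemma says that, up to a small error, an earlier direction interacts only with the bulk and with its own blocking coordinate.

**Lemma 3.3** *Let $l<k\le N$. Suppose that $h$ is $l$-admissible with $h_{x,l}=-1/t_l$, and that $u$ is $k$-admissible. Then*

$$\Big|\langle h,u\rangle+\frac{u_{s,l}}{t_l}-2m\Big|\le\frac{1-\kappa}{2}\,m .$$

**Proof:** The coordinates in $B\setminus(D_l\cup D_k)$ contribute $2m+o(m)$. Since $D_l$ and $D_k$ are disjoint, (A1) shows that they contribute $O(m\sqrt\eta)$.

Consider $\sum_{i<N}h_{x,i}u_{s,i}$, and use $|u_{s,i}|\le4mt_i$.

- The term $i=l$ equals $-u_{s,l}/t_l$.
- The terms $i<l$ have total absolute value $\lesssim\zeta m$, by (11) for $h$.
- The terms $i\in R_l$ have total absolute value at most $(12m/t_l)\sum_{i\in R_l}t_i\le12m/K$, by (c).
- The other terms have total absolute value at most $4\zeta m\sum_{i>l}\ell_i\Lambda_{l,i}^{-\nu}\lesssim\zeta m$, by (d).

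Now consider $\sum_{i<N}h_{s,i}u_{x,i}$. For $i<k$ use $|h_{s,i}|\le4mt_i$. For $i\ge k$ we have $i>l$, so $|h_{s,i}|\le\zeta mt$. By (11) for $u$, the sum has absolute value $\lesssim\zeta m$.

The total error is at most $(12/K+o(1))m$, and $12/K\le(1-\kappa)/4$. □

### 3.3 Construction of the search direction

A sequence $h^0,\dots,h^{k-1}$ is called a *chain* if each $h^l$ is $l$-admissible and the following hold for all $l<k$:

- **(C1)** $\langle h^j,h^l\rangle=0$ for all $j\le l$.
- **(C2)** $h^l_{x,l}=-1/t_l$, $\ h^l_{s,l}\ge0$, and $h^l_{x,i}\ge0$ for $i\in R_l$.
- **(C3)** $h^l_{s,i}=\beta_{l+1,i}\,h^l_{x,i}-(\beta_{l,i}-\beta_{l+1,i})/t_l$ for $l<i<N$.
- **(C4)** $(h^l_{x,i},h^l_{s,i})=(h^l_{x,j},h^l_{s,j})$ whenever $l<j<N$ and $i\in R_j$.

We write $H_k$ for the span of the chain, with $H_0=\{0\}$.

**Lemma 3.4** *Let $k<N$, let $h^0,\dots,h^{k-1}$ be a chain, and let $z\in e+H_k$ be $k$-regular. For every $\hat g$ of the form (9), the chain can be extended by a vector $h^k$ with*

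$$s\,h^k_x+x\,h^k_s=2xs\,\hat g(xs) \tag{14}$$

*and*

$$\langle h^k,u(z)\rangle=2m+o(m). \tag{15}$$

**Proof:** Write $\hat g_i=\hat g(x_is_i)$. For $p\in P_0\times\dots\times P_{k-1}$ we define $h=h(p)$ by (14) and one further equation for each coordinate.

*The coordinates $i<k$.* Put $h_{s,i}=p_i$. Then $h_{x,i}=x_i(2\hat g_i-p_i/s_i)$, and (12) gives (A2).

*The coordinate $k$.* Put $h_{x,k}=-1/t_k$. By (13),

$$h_{s,k}=\frac{s_k}{x_k}\Big(\frac1{t_k}+2\hat g_kx_k\Big)=\frac{s_k}{x_kt_k}(1+o(1))>0 .$$

By (b) and (10), $h_{s,k}\lesssim\Lambda_k/(Lt_k)\lesssim\ell_k/(tL)=\eta mt_k$.

*The coordinates $k<i<N$.* Impose (C3) with $l=k$. Writing $\beta=\beta_{k,i}$ and $\beta'=\beta_{k+1,i}$, we get

$$h_{x,i}=\frac{2\hat g_is_i}{s_i/x_i+\beta'}+\frac1{t_k}\cdot\frac{\beta-\beta'}{s_i/x_i+\beta'}. \tag{16}$$

The first term has absolute value at most $2|\hat g_i|x_i$, which is estimated by (13).

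If $i\notin R_k$, the second term vanishes. Then $|h_{x,i}|\lesssim\eta t^{-1}\Lambda_{k,i}^{-\nu}$ and $|h_{s,i}|=\beta|h_{x,i}|\lesssim\eta/(tL)=\eta^2mt$.

If $i\in R_k$, then $\beta'\le\beta/2$, so the second term lies between $1/(5t_k)$ and $2/t_k$. Hence $0\le h_{x,i}\le3/t_k$. By (c) we have $\beta=\ell_k/L$, and therefore $|h_{s,i}|\le4\beta/t_k=4\eta mt$.

This proves (A3), (C2) and (C3). To check (C4), let $k<j$ and $i\in R_j$. The earlier directions agree at $i$ and $j$, so $z$ does too. By (5) the numbers $\beta,\beta'$ also agree at $i$ and $j$. Thus (16) and (C3) give equal components.

*The bulk.* Put

$$(h_{x,i},h_{s,i})=\begin{cases}(\hat g_ix_i,\ \hat g_is_i),& i\in B\setminus D_k,\\ \big((\hat g_i+\xi)x_i,\ (\hat g_i-\xi)s_i\big),& i\in D_k.\end{cases}$$

By (11) and (A3), $\sum_{i<N}|h_{x,i}h_{s,i}|\lesssim\zeta m$. Consequently

$$h_x^Th_s=m+o(m)-\xi^2\sum_{i\in D_k}x_is_i,$$

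where the term $m+o(m)$ does not depend on $\xi$. Let $\xi$ be the positive root of the right-hand side. It depends continuously on $p$ and is at most $2t_k^{-1/2}$. Thus (A1) holds and $\langle h,h\rangle=0$.

*The choice of $p$.* We have shown that $h(p)$ is $k$-admissible for every $p$. By Lemma 3.3,

$$p_l':=p_l+t_l\langle h^l,h(p)\rangle\in[mt_l,\,3mt_l]\subset P_l,\qquad l<k.$$

Brouwer's theorem gives a fixed point of the continuous map $p\mapsto p'$. At this point $h^k=h(p)$ satisfies (C1). For $k=0$ there is nothing to choose.

Finally, (14) gives $\langle h^k,u(z)\rangle=2\sum_i(g_is_i)(\hat g_ix_i)$. The bulk contributes $2m+o(m)$. On the special coordinates we have $|g_i|s_i\le4mt_i$. By (12), (13), (d) and (e), they contribute $\lesssim\eta m$ in absolute value. This proves (15). □

### 3.4 Location of the next iterate

We now show that re-optimization preserves regularity. No assumption is made on the coefficients that the method chooses.

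**Lemma 3.5** *Let $1\le k\le N$ and let $h^0,\dots,h^{k-1}$ be a chain. Every positive point $z\in e+H_k$ with*

$$|\langle h^l,u(z)\rangle|\le\frac{1+3\kappa}{2}\,m,\qquad l<k, \tag{17}$$

*is $k$-regular.*

**Proof:** Put $r_l=\langle h^l,u(z)\rangle$. By (C1), $h_x^Th_s=0$ for all $h\in H_k$. The computation (4) therefore shows that $z\mapsto\Phi(z,\Pi z)$ is strictly convex on the positive part of $e+H_k$. By (8), at most one point of this set has the prescribed values $r_l$. It suffices to find a regular point with these values.

We parametrize the coefficients by a vector $a$ in the box

$$|a_l|\le\eta^{1/2}\,\ell_{l+1}/\ell_l,\qquad l<k. \tag{18}$$

Starting from $X^0=S^0=e$, define

$$\alpha_l=t_l(X^l_l-a_l),\qquad (X^{l+1},S^{l+1})=(X^l,S^l)+\alpha_lh^l .$$

By (C2), $X_l^{l+1}=a_l$. By (C4), $X_i^l=X_l^l$ for $i\in R_l$. By (b), $|a_l|\le2\eta^{1/2}$.

*Step 1: the coefficients.* We claim that

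$$\tfrac12\le X_i^l\le2\cdot5^J\quad(l\le k,\ l\le i<N),\qquad\quad \tfrac13t_l\le\alpha_l\le3\cdot5^Jt_l\quad(l<k). \tag{19}$$

We use induction on $l$. The bounds on $\alpha_l$ follow from those on $X_l^l$. Fix $i\ge l$ and consider the steps $j<l$. Those with $i\notin R_j$ change $X_i$ by a total absolute amount of at most

$$3\cdot5^J\zeta\sum_{j<l}\ell_j\Lambda_{j,i}^{-\nu}\lesssim\zeta,$$

by (A3) and (d). A step with $i\in R_j$ adds an amount between $0$ and $3(X_i^j-a_j)\le4X_i^j$. There are at most $J$ such steps. Hence $1-o(1)\le X_i^l\le5^J(1+o(1))$, which proves (19).

*Step 2: the ratios.* For $l<k$ and $l<i<N$, condition (C3) gives the identity

$$S_i^{l+1}-\beta_{l+1,i}X_i^{l+1}=S_i^l-\beta_{l,i}X_i^l+(\beta_{l,i}-\beta_{l+1,i})\Big(X_i^l-\frac{\alpha_l}{t_l}\Big). \tag{20}$$

The last term vanishes unless $i\in R_l$. In that case its second factor is exactly $a_l$. By (c) and (18), the term then has absolute value at most

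$$\frac{\ell_l}{L}\cdot\frac{\eta^{1/2}}{\ell_l}=\frac{\eta^{1/2}}{L}.$$

Since $\ell_0=L$, we have $\beta_{0,i}=1$ and $S_i^0-\beta_{0,i}X_i^0=0$. Summing (20) yields

$$|S_i^l-\beta_{l,i}X_i^l|\le J\eta^{1/2}/L=o(\beta_{l,i}),\qquad l\le k,\ \ l\le i<N .$$

Together with (19), this shows that $(X^k,S^k)$ satisfies (R3). It also gives $S_i^i\ge\beta_{i,i}/4\ge\ell_i/(4L)$ for $i<k$.

*Step 3: the remaining bounds.* For $i<k$, conditions (C2) and (A2), with (19) and (10), give

$$S_i^k\ge S_i^i+\sum_{i<l<k}\frac{t_l}{3}(1-\kappa)mt_i\ge\frac{\ell_i}{4L}+\frac{(1-\kappa)\ell_iT_{i,k}}{3\eta L}.$$

This implies the first inequality in (R2). A bulk coordinate lies in at most one set $D_l$. Its displacement is therefore $\lesssim\sum_lt_l+\max_l\sqrt{t_l}\lesssim\eta^{1/2}$, and (R1) holds.

*Step 4: a fixed point.* Let $p\in P_0\times\dots\times P_{k-1}$. The function $g$ is a decreasing bijection from $(0,\mu)$ to $(0,\infty)$. Hence, for each $i<k$, there is a unique $\tilde x_i>0$ with

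$$g(\tilde x_iS_i^k)\,S_i^k=p_i.$$

Let $\tilde z$ be obtained from $(X^k,S^k)$ by replacing $X_i^k$ with $\tilde x_i$ for all $i<k$. By the preceding steps $\tilde z$ is $k$-regular. Define a continuous map $(a,p)\mapsto(a',p')$ by

$$a_i'=\tilde x_i-\sum_{i<l<k}\alpha_lh^l_{x,i},\qquad p_i'=p_i+t_i\big(\langle h^i,u(\tilde z)\rangle-r_i\big).$$

By (12), (19), (A2) and (e),

$$|a_i'|\lesssim\frac{\eta^2}{\ell_i}+\frac{\zeta}{\ell_i}\sum_{i<l<k}\frac{\ell_l}{1+T_{i,l}}\lesssim\eta^{3/4}\,\frac{\ell_{i+1}}{\ell_i}.$$

So $a'$ satisfies (18). Lemmas 3.2 and 3.3 and assumption (17) give $|p_i'/t_i-2m|\le(1+\kappa)m$, so $p_i'\in P_i$.

Brouwer's theorem now provides a fixed point. There we have

$$X_i^k=a_i+\sum_{i<l<k}\alpha_lh^l_{x,i}=\tilde x_i,\qquad i<k.$$

Thus $\tilde z=(X^k,S^k)\in e+H_k$. Moreover $\langle h^l,u(\tilde z)\rangle=r_l$ for all $l<k$. By uniqueness, $z=\tilde z$. □

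### 3.5 Complexity of the algorithm

We can now prove the main result.

**Theorem 3.6** *Fix $\rho\ge0$, $\theta\in(0,1)$ and $\kappa\in[0,1)$. There is a constant $C$ with the following property. For every $\kappa$-minimizing method and every sufficiently large even $n$, there is an LO problem with $n$ variables, with $x^0=s^0=e$ on its central path, on which*

$$\Phi(x^k,s^k)\ge(1-o(1))\,\Phi_0\qquad\text{and}\qquad (x^k)^Ts^k\ge(1-o(1))\,n$$

*for all*

$$k\le Z^{-C}\,n^{\frac{2+\rho}{2+2\rho}}.$$

*The $o(1)$ terms are uniform in $k$ and in the method. In particular, the method does not terminate within this number of iterations.*

**Proof:** With a chain spanning $H$ we associate an LO problem. Let $A$ be a matrix of full row rank with null space $H$, and put $b=Ae$ and $c=e$. Then $(e,e)$ is a central pair. By (C1), $\Pi H\subset H^\perp$, which is the range of $A^T$. Hence $(z,\Pi z)$ is strictly feasible for every positive $z\in e+H$.

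Suppose that a member $h^k$ of the chain satisfies (14) at such a point $z$. Then

$$\frac{1-\lambda_k\mu^{\nu_k}}{2}\,\big(h^k,\ \Pi h^k\big) \tag{21}$$

solves (1) at $(z,\Pi z)$ with parameters $(\rho_k,\lambda_k)$. The solution of (1) is unique, so (21) is the search direction. This remains true for the problem associated with any extension of the chain.

We build the chain while running the method. The point $z^0=e$ is $0$-regular. Suppose that $k<N$, that a chain $h^0,\dots,h^{k-1}$ has been built, and that the current iterate is $(z^k,\Pi z^k)$ with a $k$-regular point $z^k\in e+H_k$. By (R1),

$$\Phi(z^k,\Pi z^k)\ge2(m-N)\big(\phi(1/\mu)-o(1)\big)=(1-o(1))\Phi_0>\tau. \tag{22}$$

So the method continues and chooses $(\rho_k,\lambda_k)$. Extend the chain by Lemma 3.4.

On the problem associated with the extended chain, the earlier directions are unchanged. By Definition 3.1 the earlier choices are unchanged too. The method now receives the direction (21). It selects a pair $(z^{k+1},\Pi z^{k+1})$ with $0<z^{k+1}\in e+H_{k+1}$. By (7), (8) and (15),

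$$|\langle h^l,u(z^{k+1})\rangle|\le\kappa\,(2m+o(m))\le\frac{1+3\kappa}{2}\,m,\qquad l\le k .$$

Lemma 3.5 shows that $z^{k+1}$ is $(k+1)$-regular.

After $N$ steps we obtain one problem on which $z^k$ is $k$-regular for every $k\le N$. Estimate (22) holds for all these iterates, and the bound on the duality gap also follows from (R1). Finally, (a) gives

$$\big(\eta^{4\nu-1}m\big)^{\nu/(2\nu-1)}=L^\nu\lesssim N.$$

Since $\eta\ge Z^{-C_0}/2$ and $\nu/(2\nu-1)=(2+\rho)/(2+2\rho)$, the theorem follows. □

Combining Theorem 3.6 with Proposition 2.2 determines the exponent.

**Corollary 3.7** *Fix $\rho\ge0$ and $\theta\in(0,1)$, and let $1\le\tau\le\Phi_0/2$. Let $I(n)$ be the worst-case number of inner iterations of method (3), with the direction (1) and $\lambda=1$, after one update from $x^0=s^0=e$. For large even $n$,*

$$\frac{n^{\frac{2+\rho}{2+2\rho}}}{(\log n)^{O(1)}}\le I(n)\le O\Big(n^{\frac{2+\rho}{2+2\rho}}\Big)\quad(\rho>0),\qquad\quad \frac{n}{\exp O(\sqrt{\log n})}\le I(n)\le O(n)\quad(\rho=0).$$

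*In particular, for the direction with $\rho=2$ and the proximity $\delta$ of [13], the exponent is exactly $2/3$.*

## 4 Extensions

Implementations commonly use different primal and dual step sizes. Under exact minimization this freedom does not help on our problems.

**Proposition 4.1** *Corollary 3.7 remains valid if (3) is replaced by minimization over*

$$\big(x^0+\operatorname{span}_{l\le k}\Delta x^l\big)\times\big(s^0+\operatorname{span}_{l\le k}\Delta s^l\big).$$

*For both versions the lower bound holds with rational data.*

**Proof:** The proof of Proposition 2.2 is unchanged. For the lower bound, suppose that the two versions agree up to iteration $k$ on the constructed problem. The enlarged set consists of the pairs $(z,\Pi z')$ with $z,z'\in e+H_{k+1}$, and $\Phi(z,\Pi z')=\Phi(z',\Pi z)$. By Lemma 2.1 the minimizer is unique, so it has $z=z'$. Thus the next iterates agree too.

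Under exact minimization, $\langle h^l,u(z^k)\rangle=0$ for $l<k$, whereas $\langle h^k,u(z^k)\rangle\ne0$ by (15). Hence the vectors $h^l$ are linearly independent. By (4), the Hessian of $\Phi$ with respect to the coefficients is positive definite in both versions. The implicit function theorem shows that the first $N$ iterates depend continuously on $A$, with $b=Ae$ and $c=e$. A sufficiently close rational matrix therefore preserves $\Phi>\tau$ at these iterates. □

The lower bounds also apply to the semidefinite version of the directions in [13, Section 4], with $\Phi$ evaluated on the eigenvalues of $XS/\mu$. For diagonal data and identity starting matrices, all directions and iterates are diagonal and coincide with those of the LO problem.

Finally, the slow convergence in Theorem 3.6 is caused by condition (7). The available directions themselves are sufficient for a faster method.

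**Proposition 4.2** *If (7) is omitted, there is a deterministic version of the Subspace Recentering Algorithm that terminates in $O(\sqrt n)$ iterations on every problem.*

**Proof:** At the current point, compute the directions with $(\rho_k,\lambda_k)=(0,0)$ and $(0,1)$ in two iterations, without moving in between. Their right-hand sides are $-xs$ and $\mu e-xs$. Their span therefore contains the classical Newton direction for every target value of the barrier parameter.

So two iterations simulate one full Newton step. The full-step method [15] moves the target from $1$ to $1-\theta$ in $O(\sqrt n)$ steps and stays in the region of quadratic convergence. A bounded number of further steps gives $\Phi<1$. □

## 5 Concluding Remarks

For each fixed $\rho$, minimizing the proximity over all previous directions has exactly the exponent that the one-step analysis gives for steepest descent. In particular it does not improve the exponent $2/3$ of [13]. For the logarithmic barrier it can need $n^{1-o(1)}$ iterations, while a method that draws on the same family of directions without minimizing needs only $O(\sqrt n)$. This contrasts with smooth convex minimization, where the greedy use of all previous gradients is optimal [6].

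Some questions remain. The first concerns the class of methods. Condition (7) is imposed along every stored direction, and after each new direction. Theorem 3.6 therefore makes no claim about methods with limited memory, or about methods that compute several directions at one point before minimizing, as in [7].

The second concerns the parameters. We treated one update with $\rho$ and $\theta$ fixed. We have not shown that the cost can recur at every update, nor covered a parameter $\rho$ that grows with $n$. It would also be interesting to know whether the factor $Z^{-C}$ can be removed.

The third concerns the instances. They are obtained from fixed-point arguments, and we have not bounded the encoding length of their rational versions. Explicit examples with small integer data would show whether the same behavior can be observed in computation.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

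[2] Y.Q. Bai, M. El Ghami and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15:101–128, 2004.

[3] E.E. Cragg and A.V. Levy. Study on a supermemory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, 4:191–205, 1969.

[4] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[5] P.D. Domich, P.T. Boggs, J.R. Donaldson and C. Witzgall. Optimal 3-dimensional methods for linear programming. Report NISTIR 89-4225, National Institute of Standards and Technology, 1989.

[6] Y. Drori and A.B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 184:183–220, 2020.

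[7] F. Jarre and M. Wechs. Extending Mehrotra's corrector for linear programs. *Advanced Modeling and Optimization*, 1:38–60, 1999.

[8] N.K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[9] A.V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29:1267–1280, 2007.

[10] I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[11] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, 2014.

[12] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[13] J. Peng, C. Roos and T. Terlaky. A new class of polynomial primal-dual methods for linear and semidefinite optimization. AdvOl-Report 1999/1, McMaster University, 1999.

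[14] J. Peng, C. Roos and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93:129–171, 2002.

[15] C. Roos, T. Terlaky and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach.* Wiley, 1997.

[16] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.
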